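\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\title{\bf Regular Rational Systems Have a Computable\\ Control Canonical Form Exactly in the Square Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal input-affine rational systems on a variety are considered up to rational state feedback and equality of response maps. Such a system is called regular if it starts at an equilibrium where it has a vector relative degree and a controllable and observable linearization without a zero at the origin. It is proven that the regular systems with $m$ inputs and $p$ outputs admit a computable canonical form if and only if $m=p$. For $m=p$ the form is constructed, and its state set is a hypersurface. For every $m>p\ge1$ the equivalence is undecidable, already for regular polynomial systems of a fixed dimension and degree. So are polynomial, local analytic, local smooth, and formal feedback equivalence, with or without outputs. If regularity is dropped, then even the minimal single-input-single-output systems admit no Lebesgue measurable canonical form.
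\end{abstract}

\section{INTRODUCTION}

This paper addresses the question whether rational systems on a variety have a canonical form with respect to state feedback.

The question comes from control synthesis. With such a form, a control law has to be designed for only one system of every class, and the equivalence of two systems is checked by comparing their representatives. N\v{e}mcov\'a and van Schuppen \cite[Section IV]{NS18} asked for canonical forms of minimal single-input-single-output rational systems for two relations. They treated response-map equivalence. They left open feedback-and-response-map equivalence and the extension to several inputs and outputs.

Three results are obtained for that second relation. The first two concern the \emph{regular} systems of Def.~\ref{def:regular}: minimal systems which start at an equilibrium with a vector relative degree and with a controllable and observable linearization having no zero at the origin.
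\begin{enumerate}
\item Regular systems with as many inputs as outputs have a control canonical form, computed in finitely many steps. The form fixes the variety as well as the equations. For a system of dimension $n$ the variety is a hypersurface of $\R^{n+1}$ (Theorem \ref{th:main}).
\item One more input destroys this property. For regular systems with more inputs than outputs the equivalence is undecidable, so no canonical form is computable. The proof also covers the classical local feedback classification, which ignores outputs. That problem is undecidable for polynomial systems with two inputs and a controllable linearization, for analytic, for smooth, and for formal transformations (Theorem \ref{th:undecidable}).
\item On the set of all minimal single-input-single-output systems no canonical form is Lebesgue measurable (Theorem \ref{th:measurable}). Thus the problem of \cite{NS18} has a measurable solution only after a restriction of the set of systems.
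\end{enumerate}

Section \ref{sec:problem} describes the problem and earlier work. Section \ref{sec:systems} introduces the systems, and Section \ref{sec:forms} the equivalence relations and the canonical form. The proofs are in Section \ref{sec:theorems}.

\section{PROBLEM FORMULATION}\label{sec:problem}

A canonical form selects one system from every equivalence class. By the axiom of choice a selection always exists. For control synthesis one needs a selection which can be calculated from the coefficients of a system.

For linear systems the feedback classification goes back to P.~Brunovsk\'y \cite{Bru} and to W.M.~Wonham and A.S.~Morse \cite{WM}. For nonlinear systems at an equilibrium with a controllable linearization, W.~Kang and A.J.~Krener \cite{KK} began the normalization of the Taylor series degree by degree. I.A.~Tall and W.~Respondek \cite{TR} obtained a canonical form for one input and for formal transformations. Normal forms for several inputs are in \cite{Tall}. These forms are infinite series. They do not give a finite test for equivalence, and they do not detect whether a transformation is rational.

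A second approach takes invariant functions from a frame attached to the system, see B.~Jakubczyk \cite{Jak}. A.~Agrachev and I.~Zelenko \cite{AZ} classify in this way generic systems with one input, and with two inputs in dimensions four and five, locally and away from equilibria. The construction of Section \ref{sec:forms} borrows the idea of a frame, and it uses the standard input-output linearizing feedback \cite{Isi}. It produces coordinates which are rational functions, and it then selects a variety.

Equality of response maps of polynomial systems is decidable, see L.~Clemente \cite{Cle}. Lyapunov stability of polynomial vector fields is undecidable by a recent result of M.~Korda \cite{Kor}. Closer to this paper is the undecidability of linear partial differential equations, due to J.~Denef and L.~Lipshitz \cite{DL} for power series solutions and to S.A.~Abramov and M.~Petkov\v{s}ek \cite{AP} for polynomial solutions. Proposition \ref{prop:machine} is a variant of their results. The main step of this paper is to express every linear system of such equations, with polynomial coefficients, as a feedback equivalence problem with only two inputs. That step uses an idea of M.~Nagata \cite{Nag}: regularity of an invariant can force a polynomial to have prescribed multiplicities at finitely many points.

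Obstructions to measurable classification are known for the topological equivalence of smooth dynamical systems, \cite{FG,Gon}. The ergodicity argument of Theorem \ref{th:measurable} is the usual one of that subject.

\begin{problem}
Determine for which numbers of inputs and outputs the regular rational systems have a computable canonical form for feedback-and-response-map equivalence, and construct the form when it exists. Determine whether the restriction to regular systems can simply be omitted.
\end{problem}

\section{RATIONAL SYSTEMS}\label{sec:systems}

For real algebraic geometry see \cite{BCR}. Let $\N=\{0,1,\ldots\}$. The field of rational functions of an irreducible real variety $X$ is $Q_X$. A vector field $f$ acts as a derivation, so $fg$ is the Lie derivative of $g$. For a word $\mathbf i=(i_1,\ldots,i_k)$, possibly empty, write $f_{\mathbf i}=f_{i_1}\cdots f_{i_k}$.

\begin{definition}
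A \emph{rational system} $s$ with $m$ inputs and $p$ outputs is given by
\[
dx/dt=f_0(x)+\sum_{j=1}^m f_j(x)u_j,\qquad x(0)=x_0,\qquad y=h(x).
\]
The state set $X$ is an irreducible real variety of dimension $n$, and $x_0$ is a nonsingular point of $X$. The local ring of the rational functions defined at $x_0$ is denoted by $O\subseteq Q_X$. The vector fields $f_0,\ldots,f_m$ are derivations of $O$, and $h\in O^p$ with $h(x_0)=0$. Inputs are piecewise constant with values in $\R^m$.
\end{definition}

A system is specified by a \emph{code}. This is the finite list of the coordinates of $x_0$, of the coefficients of generators of the ideal of $X$, and of the coefficients of numerators and denominators of the $f_j$ and of $h$. The codes lie in a countable disjoint union of Euclidean spaces.

Two systems have the \emph{same response map} if for every input their outputs agree as long as both are defined. By analyticity this holds if and only if $f_{\mathbf i}h(x_0)=f'_{\mathbf i}h'(x'_0)$ for all words $\mathbf i$.

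\begin{definition}
The \emph{observation algebra} $A_{obs}$ is the algebra generated by all $f_{\mathbf i}h_j$, and $Q_{obs}$ is its field of fractions. The system is \emph{rationally observable} if $Q_{obs}=Q_X$. It is \emph{algebraically controllable} if the set reachable from $x_0$ is Zariski dense in $X$. It is called \emph{minimal} if it has both properties.
\end{definition}

Such a system is a minimal realization of its response map, \cite[Proposition 6]{NS10}. A polynomial $g$ vanishes on the reachable set if and only if all $f_{\mathbf i}g(x_0)$ are zero. Therefore algebraic controllability is equivalent to the condition
\begin{equation}\label{eq:simple}
\text{$0$ and $O$ are the only ideals of $O$ stable under $f_0,\ldots,f_m$.}
\end{equation}
It holds in particular if the Lie brackets of the $f_j$ span the tangent space at $x_0$.

\begin{definition}\label{def:regular}
A minimal system is \emph{regular} if the following conditions hold.
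\begin{itemize}
\item[(R1)] $f_0(x_0)=0$, and the linearization $(A,B,C)$ at $x_0$ is controllable and observable.
\item[(R2)] The matrix $\left(\begin{smallmatrix}A&B\\ C&0\end{smallmatrix}\right)$ has rank $n+p$.
\item[(R3)] There are $r_1,\ldots,r_p\ge1$ such that $f_jf_0^kh_i=0$ for $j\ge1$ and $k<r_i-1$, and the $p\times m$ matrix $(f_jf_0^{r_i-1}h_i)$ has rank $p$ at $x_0$.
\end{itemize}
The set of regular systems is denoted by $S_{reg}(m,p)$. Necessarily $p\le m$.
\end{definition}

Condition (R2) excludes a transmission zero at the origin, and (R3) is the existence of a vector relative degree. At an equilibrium, and for $p\le m\le n$, a generic linearization satisfies all three conditions.

\section{CANONICAL FORMS}\label{sec:forms}

A \emph{feedback} is a substitution $u=\alpha(x)+\beta(x)\tilde u$ with $\alpha\in O^m$ and $\beta\in GL_m(O)$. The resulting system is called a \emph{closed loop} of $s$. Feedback preserves (\ref{eq:simple}).

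\begin{definition}
A system $s$ \emph{matches} $s'$ if a closed loop of $s$ has the same response map as $s'$. Two minimal systems are \emph{feedback-and-response-map equivalent}, written $s\sim s'$, if each matches the other.
\end{definition}

This is how the relation of \cite{NS18} is read here. The definition makes explicit that the relation is symmetric and that a feedback is defined and invertible at the initial state.

\begin{definition}
A map germ $\Phi:(X,x_0)\to(X',x_0')$ \emph{carries} $s$ to $s'$ if $d\Phi\,f_j=f_j'\circ\Phi$ for $j=0,\ldots,m$ and $h=h'\circ\Phi$. Two systems are \emph{feedback equivalent} if an invertible $\Phi$ carries a closed loop of $s$ to $s'$. The equivalence is called \emph{polynomial}, \emph{birational}, \emph{analytic}, \emph{smooth}, or \emph{formal} if $\Phi,\Phi^{-1},\alpha,\beta,\beta^{-1}$ are respectively polynomial maps, rational maps defined at the initial states, analytic germs, $C^\infty$ germs, or formal power series. It is an equivalence \emph{without outputs} if the condition $h=h'\circ\Phi$ is omitted.
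\end{definition}

For regular systems one has
\begin{equation}\label{eq:chain}
\text{polynomial}\Rightarrow\text{birational}\Rightarrow\ \sim\ \Rightarrow\text{analytic}\Rightarrow\text{smooth}\Rightarrow\text{formal}.
\end{equation}
Only the third implication needs a proof, which is given in Proposition \ref{prop:match}.

\begin{definition}
A \emph{canonical form} on a set $S$ of minimal systems, given by their codes, is a map $\gamma:S\to S$ such that $\gamma(s)\sim s$ and such that $s\sim s'$ implies $\gamma(s)=\gamma(s')$. It is \emph{computable} if an algorithm produces $\gamma(s)$, with real algebraic coefficients, from every $s\in S$ with real algebraic coefficients.
\end{definition}

The set $\gamma(S)$ then contains exactly one system of every class. Algorithms are not required to verify that their argument belongs to $S$. Below, tuples of natural numbers are ordered first by their sum and then lexicographically. The same order is used for matrices and for the exponents of monomials.

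\begin{definition}\label{def:ccf}
The \emph{control canonical form} $\gamma(s)$ of $s\in S_{reg}(m,m)$ is obtained in four steps.
\begin{enumerate}
\item \emph{Normalization.} Let $F_0,\ldots,F_m$ be the vector fields of the unique closed loop with
\begin{equation}\label{eq:normal}
F_0^{r_i}h_i=h_i,\qquad F_jF_0^{r_i-1}h_i=\delta_{ij},\qquad 1\le i,j\le m.
\end{equation}
\item \emph{Coordinates.} List the fields $\mathrm{ad}_{F_0}^kF_j$, $j\ge 1$, by increasing $k$ and then $j$. Retain a field if its value at $x_0$ is independent of the values of the preceding ones. This gives a frame $Y_1,\ldots,Y_n$. Define $a=(a_1,\ldots,a_n)\in O^n$ by
\begin{equation}\label{eq:a}
F_0=a_1Y_1+\cdots+a_nY_n.
\end{equation}
\item \emph{Variety.} Let $\nu=[Q_X:\R(a)]$. Denote the characteristic polynomial of $b\in Q_X$ over $\R(a)$ by
\[
P_b(a,T)=T^\nu+p_1(a)T^{\nu-1}+\cdots+p_\nu(a).
\]
Let $V_d$ be the set of those $b$ for which every $p_j$ is a polynomial of degree at most $jd$, and let $W_d=\{b\in V_d: b(x_0)=0\}$. Call $b\in W_d$ \emph{admissible} if $\partial_TP_b(0,0)\ne0$.

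Take the least $d\in\N$ for which $W_d$ has an admissible element. Take the basis of $W_d$ whose Taylor series in $a$ are in reduced echelon form. Let $b$ be the first admissible combination of this basis with coefficients in $\N$. Put
\[
X_c=\{(a,T)\in\R^{n+1}:P_b(a,T)=0\}.
\]
\item \emph{Observability.} Let $A_*$ be the linear part of $F_0$ in the coordinates $a$. Let $K$ be the first matrix of $\N^{m\times n}$ for which $(A_*,K)$ is observable. Put
\[
\hat f_0=F_0+\sum_j(Ka)_jF_j,\qquad \hat f_j=(1+b)F_j\quad(j\ge1).
\]
\end{enumerate}
Then $\gamma(s)$ is the system on $X_c$, with initial state $0$, to which the map $(a,b)$ carries $(\hat f_0,\ldots,\hat f_m,h)$. Its functions are written in the basis $1,b,\ldots,b^{\nu-1}$, with coefficients which are reduced fractions in $a$ with monic denominators.
\end{definition}

It has to be shown that the steps can be carried out, that $\gamma(s)$ is regular and equivalent to $s$, and that equivalent systems give the same result.

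\begin{example}
Consider $dx/dt=u$, $y=x+x^2$ on $\R$, with $x_0=0$. Then $a=x+x^2$ and $\nu=2$. The space $W_0=\{0\}$ has no admissible element. The echelon basis of $W_1$ is $(a,x^2)$, and $b=x^2$. The canonical form is
\[
X_c=\{(a-b)^2=b\},\qquad da/dt=2a+(1+b)u,\qquad y=a.
\]
For the integrator $dx/dt=u$, $y=x$, the variety is the line $b=0$. The two systems are analytically feedback equivalent. Their varieties show that they are not equivalent for $\sim$.
\end{example}

\section{THE THEOREMS}\label{sec:theorems}

The first proposition passes from response maps to state transformations. The next two treat square systems. The following four encode a computation in a pair of systems with more inputs than outputs. The theorems conclude the section.

\subsection*{A. Response maps and transformations}

The following is a version of the state-space isomorphism theorems of \cite{Sus,NS10} which keeps track of the initial state.

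\begin{proposition}\label{prop:match}
Let $s,s'$ be minimal. Then $s$ matches $s'$ if and only if a dominant rational map $\Phi$, defined at $x_0$, carries a closed loop of $s$ to $s'$. In particular $\sim$ is transitive. If $s\sim s'$ and both systems are regular, then $d\Phi(x_0)$ is invertible.
\end{proposition}

\begin{proof}
The existence of $\Phi$ clearly implies matching. For the converse, replace $s$ by the closed loop which has the response map of $s'$.

Let $n'=\dim X'$ and let $\Omega$ generate the $n'$-forms over $O'$. Consider the ideal generated by all quotients $dg_1\wedge\cdots\wedge dg_{n'}/\Omega$, with the $g_k$ among the functions $f'_{\mathbf i}h'_j$. It is nonzero by rational observability. It is stable under the $f_j'$ by the Leibniz rule. By (\ref{eq:simple}) it equals $O'$. Hence a tuple $g'$ of the functions $f'_{\mathbf i}h'_j$ is a system of analytic coordinates at $x_0'$.

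Let $g$ be the corresponding tuple for $s$, and put $\Phi=(g')^{-1}\circ g$. This germ is analytic and its components are algebraic over $O$. Along short trajectories with a common input one has $f_{\mathbf i}h(x(t))=f'_{\mathbf i}h'(x'(t))$, hence $\Phi(x(t))=x'(t)$. So each germ $(f'_{\mathbf i}h'_j)\circ\Phi-f_{\mathbf i}h_j$ vanishes along all short trajectories of $s$.

If such a germ were nonzero, it would satisfy a polynomial equation over $O$ with a nonzero constant coefficient. That coefficient would vanish along all short trajectories. Together with its Lie derivatives it would generate an ideal contradicting (\ref{eq:simple}). Therefore
\[
(f'_{\mathbf i}h')\circ\Phi=f_{\mathbf i}h\quad\text{for all }\mathbf i .
\]
In particular $f_j(g'\circ\Phi)=(f_j'g')\circ\Phi$, so $\Phi$ carries $s$ to $s'$. The kernel of $\Phi^*$ on $O'$ is a proper stable ideal, hence zero. As $\Phi^*$ maps $A'_{obs}$ into $O$, rational observability shows that $\Phi$ is rational and dominant. A rational function which is analytic at $x_0$ belongs to $O$, because the ring of analytic germs is faithfully flat over $O$.

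Transitivity follows by composing these maps and pulling back feedbacks. If $s\sim s'$ then $n=n'$. By (R1) the fields $\mathrm{ad}^k_{f_0'}f_j'$ span the tangent space at $x_0'$. Their values lie in the image of $d\Phi(x_0)$, which is thus invertible.
\end{proof}

\subsection*{B. Square systems}

\begin{proposition}\label{prop:steps}
The steps of Def.~\ref{def:ccf} can be carried out. The functions $a$ are analytic coordinates at $x_0$, and $(a,b):X\to X_c$ is birational and an isomorphism of the local rings at $x_0$ and $0$.
\end{proposition}

\begin{proof}
(1) By (R3) the functions $f_0^kh_i$, $k<r_i$, are not changed by feedback. Let $\Delta$ be the matrix of (R3). Then (\ref{eq:normal}) holds exactly for $\beta=\Delta^{-1}$ and $\alpha=\Delta^{-1}(h_i-f_0^{r_i}h_i)_i$. Since $\alpha(x_0)=0$, also $F_0(x_0)=0$.

(2) The linear part of $F_0$ is $A_*=A+B\,d\alpha(x_0)$, and $\mathrm{ad}_{F_0}^kF_j(x_0)=(-A_*)^kF_j(x_0)$. Controllability gives the frame. By (\ref{eq:normal}) the rows of $C$ satisfy $C_iA_*^{r_i}=C_i$. So $A_*x=0$ implies $Cx=0$, and then $x=0$ by (R2). From (\ref{eq:a}) one gets $a(x_0)=0$ and $A_*=\sum_iY_i(x_0)\,da_i(x_0)$. Since $A_*$ is invertible, the $a_i$ are coordinates. Consequently $\nu$ is finite.

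(3) Extend the degree valuation of $\R(a)$ to a normal closure of $Q_X$. Then $b\in V_d$ if and only if $b$ is integral over $\R[a]$ and all its conjugates have degree at most $d$. Hence $V_d$ is a vector space and $V_dV_{d'}\subseteq V_{d+d'}$. Also $V_d\subseteq O$, since $O$ is integrally closed. Choose a basis $e_1,\ldots,e_\nu$ of $Q_X$ over $\R(a)$. After multiplication by a polynomial it lies in some $V_{d_0}$. The injective linear map
\begin{equation}\label{eq:trace}
b\mapsto(\mathrm{Tr}(be_1),\ldots,\mathrm{Tr}(be_\nu))
\end{equation}
sends $V_d$ to tuples of polynomials of degree at most $d+d_0$. So $V_d$ has finite dimension.

The ring $O$ is a local \'etale extension of the local ring $O_0$ of $\R[a]$ at $0$. By the local structure theorem \cite[Th.~I.3.14]{Mil}, $O$ is a localization of $O_0[T]/(P)$, with $P$ monic and $\partial_TP$ invertible in $O$. Subtract from the image of $T$ its value at $x_0$, and multiply by a common denominator of the coefficients of $P$ which is nonzero at $0$. The result $b$ generates $Q_X$ over $\R(a)$ and vanishes at $x_0$. It is a root of a monic polynomial of $\R[a][T]$ which has a simple root $T=0$ at $a=0$. The minimal polynomial $P_b$ divides that polynomial, so $b$ is admissible for large $d$.

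Admissibility is the nonvanishing of a polynomial function on $W_d$. If it holds somewhere on $W_d$, then it holds at a point with coordinates in $\N$. Thus the choice of Step 3 exists.

Now let $b$ be any admissible element. The polynomial $P_b$ is a power of the minimal polynomial of $b$, which vanishes at $(0,0)$. By admissibility the exponent is one. So $Q_X=\R(a,b)$ and $P_b$ is irreducible. It has a nonsingular real zero, so it generates the ideal of $X_c$, \cite[Th.~4.5.1]{BCR}. Thus $(a,b)$ is birational. It is a local analytic isomorphism, since $a$ gives coordinates on both varieties. Its inverse is rational and analytic at $0$, hence defined there.

(4) The matrix $A_*$ belongs to a controllable pair with $m$ inputs and is similar to its transpose. So $(A_*,K)$ is observable for $K$ in a nonempty Zariski open set. That set meets $\N^{m\times n}$.
\end{proof}

\begin{proposition}\label{prop:square}
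The map $\gamma$ is a computable canonical form on $S_{reg}(m,m)$, and it is the restriction of a Borel map on codes. On $S_{reg}(m,m)$ the relation $\sim$ coincides with birational feedback equivalence.
\end{proposition}

\begin{proof}
\emph{Regularity.} By Proposition \ref{prop:steps}, $\gamma(s)$ is birationally feedback equivalent to $s$, by a feedback with $\alpha(x_0)=0$. This preserves all requirements of regularity except the two kinds of observability. One has
\[
\hat f_0^{\,r_i}h_i=h_i+(Ka)_i,\qquad \hat f_1\hat f_0^{\,r_1-1}h_1=1+b.
\]
Hence the unobservable subspace of the linearization lies in $\ker K$. It is then $A_*$-invariant, and so it is zero.

The same formulas show that the observation field of $\gamma(s)$ contains $Ka$ and $b$. It is therefore stable under all $F_j$ and all $Y_i$. By the choice of $K$ there are functions $g_1,\ldots,g_n$ among the $F_0^k(Ka)_j$ with independent differentials. The nonsingular linear system $F_0g_k=\sum_ia_iY_ig_k$ has its coefficients in the observation field. So this field contains $a$, and it equals $\R(a,b)$.

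\emph{Invariance.} Let $s\sim s'$, and let $\Phi:X\to X'$ and $\Phi':X'\to X$ be given by Proposition \ref{prop:match}. Both are local analytic isomorphisms. By the uniqueness in Step 1, $\Phi$ carries $F_j$ to $F_j'$, hence $Y_i$ to $Y_i'$. Therefore $a'\circ\Phi=a$, and likewise $a\circ\Phi'=a'$. Since $a$ and $a'$ are coordinates, $\Phi'=\Phi^{-1}$.

So $\Phi$ is birational. The map $\Phi^*$ is an isomorphism of function fields over $\R(a)$ which preserves Taylor series in $a$, the fields $F_j$, and the output map. Steps 3 and 4 use only these data. Hence $\gamma(s)=\gamma(s')$.

\emph{Computation.} Steps 1, 2, and 4 need differentiation and linear algebra. Gr\"obner bases give a presentation of $Q_X$ over $\R(a)$. In the finitely many real coordinates provided by (\ref{eq:trace}), membership of $V_d$ is a first-order condition. So a basis of $V_d$ is found by quantifier elimination. Finitely many Taylor coefficients determine $W_d$ and its echelon basis. One then tests whether the polynomial function $b\mapsto\partial_TP_b(0,0)$ is zero on $W_d$. All searches terminate by Proposition \ref{prop:steps}.

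The procedure uses finitely many arithmetic operations, sign tests, and real root extractions. It is therefore an algorithm on real algebraic numbers. On real codes it defines a map which is semialgebraic on each of countably many semialgebraic sets.
\end{proof}

\subsection*{C. More inputs than outputs}

Consider linear partial differential equations for a vector $U$ of functions of $t=(t_0,\ldots,t_q)$, of the form
\begin{equation}\label{eq:pde}
L_i(t)\cdot\partial_{\epsilon_i}U+M_i(t)\cdot U=R_i(t),\qquad i=1,\ldots,N.
\end{equation}
Here $L_i,M_i$ are vectors of polynomials, $R_i$ is a polynomial, and $\partial_{\epsilon_i}$ is the derivative along a constant vector $\epsilon_i$. Every linear system with polynomial coefficients takes this form after derivatives are introduced as new unknowns. All power series are centered at the origin.

A \emph{register machine} has finitely many states and registers $1,\ldots,q$ with contents in $\N$. Two states, accept and reject, are terminal. In any other state the machine either increments a register, or tests a register and decrements it if it is nonzero. The next state depends only on the present state and on the outcome of the test. These machines compute all partial recursive functions, \cite{Min}. There exist disjoint recursively enumerable sets $E_+,E_-\subseteq\N$ such that no decidable set contains $E_+$ and avoids $E_-$, \cite[Ch.~7]{Rog}. Fix a machine which, started with the contents $(e,0,\ldots,0)$, accepts if $e\in E_+$, rejects if $e\in E_-$, and otherwise runs forever.

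\begin{proposition}\label{prop:machine}
There is a system (\ref{eq:pde}), with coefficients in $\Q[e]$, which has a polynomial solution for $e\in E_+$ and no formal solution for $e\in E_-$. For all other $e\in\N$ it has a formal solution but no convergent one.
\end{proposition}

\begin{proof}
Write $\partial_l=\partial/\partial t_l$. The first four equations are
\[
D_1-t_1D_2=1,\quad ((1+t_1)\partial_1-e)D_1=0,\quad (t_1\partial_1-e)D=0,\quad D_1=D+(t_1\partial_1-e)D_3 .
\]
The first two force $D_1=(1+t_1)^e$. The third forces $D$ to be $t_1^e$ times a series free of $t_1$. The coefficient of $t_1^e$ in the fourth then gives $D=t_1^e$. Polynomial $D_2,D_3$ exist.

Introduce an unknown $U_j$ for each state $j$. If $j$ increments register $l$, attach the expression $t_lU_j$ to its transition. If $j$ tests register $l$, add two unknowns and the equations
\[
U_j=U_j^0+t_lU_j^1,\qquad \partial_lU_j^0=0.
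\]
Attach $U_j^0$ to the transition for zero content and $U_j^1$ to the other one. Let $T_j$ be the sum of the expressions attached to the transitions into $j$. Impose
\[
U_j=(t_0+t_0^2\partial_0)T_j,
\]
with $D$ added on the right if $j$ is the initial state.

The operator on the right sends $t_0^k$ to $(k+1)t_0^{k+1}$. By induction on $k$ these equations determine the $U_j$ uniquely. The coefficient of $t_0^k$ in $U_j$ is $k!\,t_1^{n_1}\cdots t_q^{n_q}$ if after $k$ steps the machine is in state $j$ with contents $(n_1,\ldots,n_q)$. Otherwise it is zero.

If the machine halts, the $U_j$ are polynomials. If it does not, some $U_j$ has, for infinitely many $k$, a coefficient $k!$ in total degree at most $2k+e$, and so it diverges. Finally add the equation $U_{reject}=0$.
\end{proof}

The next step converts (\ref{eq:pde}) into the search for a first integral with prescribed poles. First add to (\ref{eq:pde}) the trivial equations with $M_i=0$, $R_i=0$, and with $(L_i,\epsilon_i)$ equal to $(0,0)$, to $(0,\mathbf e)$, and to $(\mathbf e,0)$, for all standard basis vectors $\mathbf e$. Let $N$ now count all equations. Put
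\[
\delta=\prod_{i=1}^N(\tau-i),\qquad \Lambda=\R[\tau,1/\delta].
\]
Choose $\pi_i\in\Q[\tau]$ congruent to $1$ modulo $(\tau-i)^5$ and to $0$ modulo $(\tau-j)^5$ for $j\neq i$. Take variables $v=(\bar t,\bar\eta,\theta,\bar\rho,\bar\omega)$. Here $\bar t$ has the size of $t$, $\bar\eta$ has the size of $U$, $\bar\omega$ has size $N$, and $\theta,\bar\rho$ are scalars. Define $I=(t,\eta,\theta,\rho,\omega)$ and $\Gamma$, with entries in $\Lambda[v]$, by
\begin{equation}\label{eq:I}
\begin{aligned}
\rho&=\bar\rho/\delta, & t&=\bar t+\rho\sum_i\pi_i\epsilon_i,\\
\omega_i&=\delta^3\bar\omega_i+\rho^2\pi_i,\qquad & \eta&=\delta\bar\eta+\theta\sum_i\pi_i\big(L_i(\bar t)+\rho M_i(\bar t)\big),\\
\Gamma&=\rho\theta\sum_i\pi_iR_i(\bar t).
\end{aligned}
\end{equation}
The substitution $v\mapsto I$ is triangular, invertible over $\Lambda$, and without constant terms. Thus $\Lambda[v]=\Lambda[I]$ and $\Lambda[[v]]=\Lambda[[I]]$. Consider the following condition on a power series $g$ with real coefficients:
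\begin{equation}\label{eq:poles}
\Gamma-g(I)\in\R[\tau][[v]].
\end{equation}
The terms of first order in $\rho$ will give the $i$-th equation of (\ref{eq:pde}) at $\tau=i$. The variables $\omega$ serve to cancel the poles of all terms of higher order.

\begin{proposition}\label{prop:poles}
(a) If (\ref{eq:poles}) has a formal, respectively convergent, solution $g$, then so has (\ref{eq:pde}).

(b) If (\ref{eq:pde}) has a formal, respectively polynomial, solution, then so has (\ref{eq:poles}).
\end{proposition}

\begin{proof}
(a) Set $\bar\eta=0$, $\bar\omega=0$, and $\bar\rho=\delta\rho$. By (\ref{eq:poles}) the coefficient of $\rho\theta$ in $\Gamma-g(I)$ lies in $\delta\,\R[\tau][[\bar t]]$, so it vanishes at $\tau=i$. Only those terms of $g$ contribute which are linear in $(\eta,\theta)$, free of $\omega$, and at most linear in $\rho$. Write them as
\[
\eta\cdot\big(U(t)+\rho\tilde U(t)\big)+\theta\big(U_*(t)+\rho\tilde U_*(t)\big).
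\]
The vanishing at $\tau=i$ reads
\[
L_i\cdot\partial_{\epsilon_i}U+M_i\cdot U+L_i\cdot\tilde U+\partial_{\epsilon_i}U_*+\tilde U_*=R_i .
\]
The added trivial equations give $\tilde U_*=0$, $dU_*=0$, and $\tilde U=0$. So $U$ solves (\ref{eq:pde}). It converges if $g$ does.

(b) Call an element of $\Lambda[[v]]$ \emph{finite at $i$} if none of its coefficients has a pole at $\tau=i$. Give $\rho$ the grade $1$, each $\omega_i$ the grade $2$, and $t,\eta,\theta$ the grade $0$. Let $G_k$ be the part of grade $k$ of $\R[\rho,\omega]$. Let $G_k^i$ be the subspace of its elements which are finite at $i$ after the substitution (\ref{eq:I}).

\emph{Claim. For $k\ge2$ the map $G_k\to\bigoplus_{i=1}^NG_k/G_k^i$ is surjective.}

Put $\chi_j=\omega_j/\rho^2=\pi_j+\delta^5\bar\omega_j/\bar\rho^2$. The elements of $G_k$ are the products $\rho^kP(\chi)$ with $\deg P\le\lfloor k/2\rfloor$. Along $\tau=i$ the function $\rho$ has a simple pole, while $\chi-\mathbf e_i$ vanishes to order at least five. So $\rho^kP(\chi)\in G_k^i$ if $P$ vanishes at $\mathbf e_i$ to order at least $l=\lceil k/5\rceil$.

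One has $2l-1\le\lfloor k/2\rfloor$. For $l=1$ this is the assumption $k\ge2$, and for $l\ge2$ it follows from $k\ge5l-4\ge4l-2$. It thus suffices to interpolate arbitrary jets of order $l-1$ at $\mathbf e_1,\ldots,\mathbf e_N$ by a polynomial of degree at most $2l-1$. Put $\chi_0=1-\chi_1-\cdots-\chi_N$ and consider, for fixed $i\geq 1$,
\[
\chi_i^{\,2l-1-|\kappa|}\prod_{0\le j\le N,\ j\ne i}\chi_j^{\kappa_j},\qquad|\kappa|<l .
\]
The $\chi_j$, $j\ne i$, are coordinates centered at $\mathbf e_i$, so these polynomials give a basis of the jets there. They are divisible by $\chi_i^l$, so their jets at the other points are zero. This proves the claim.

Let $\sigma_i$ be the substitution $(t,\eta)\mapsto(t+\rho\epsilon_i,\ \eta+\rho\theta M_i(t))$ which fixes $\theta,\rho,\omega$. Put $t^i=t-\rho\epsilon_i$ and $\eta^i=\eta-\rho\theta M_i(t^i)$. For every series $g$,
\begin{equation}\label{eq:local}
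g(I)=(g\circ\sigma_i)(t^i,\eta^i,\theta,\rho,\omega).
\end{equation}
By (\ref{eq:I}), $t^i-\bar t$ vanishes to order at least four along $\tau=i$. It follows that $t^i$ and $\eta^i$ are finite at $i$, and that their values at $\tau=i$ are $\bar t$ and $\theta L_i(\bar t)$.

Let $U$ solve (\ref{eq:pde}), and put $\mathcal P=\R[[t]][\eta,\theta]$. Set $g_0=\eta\cdot U(t)$ and $g_1=0$. For $k\geq2$ choose successively $g_k\in\mathcal P\otimes G_k$ such that, for every $i$, the part of grade $k$ of $(g_0+\cdots+g_k)\circ\sigma_i$ lies in $\mathcal P\otimes G_k^i$. This is possible because $g_k\circ\sigma_i$ equals $g_k$ plus terms of higher grade. Explicitly, take the parts of grade $k$ of the $N$ series $-(g_0+\cdots+g_{k-1})\circ\sigma_i$, reduce them modulo the $G_k^i$, and apply a linear right inverse of the map of the claim to the second tensor factor. Let $g=\sum_kg_k$.

In (\ref{eq:local}) the terms of grade $0$ and of every grade $k\ge2$ are then finite at $i$. The term of grade $1$ is
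\[
\rho\,\big(\eta^i\cdot\partial_{\epsilon_i}U(t^i)+\theta M_i(t^i)\cdot U(t^i)\big).
\]
By (\ref{eq:pde}) the bracket has the value $\theta R_i(\bar t)$ at $\tau=i$. So this term differs from $\Gamma$ by an element which is finite at $i$. As this holds for every $i$, condition (\ref{eq:poles}) follows.

Suppose that $U$ is polynomial. Assign the degree $1$ to $t,\theta,\rho$, the degree $2$ to $\omega$, and to $\eta$ a positive degree which is at least $2+\deg M_i$ for all $i$. Neither the substitutions $\sigma_i$ nor the right inverses raise this degree. Hence $\deg g_k\le\deg g_0$ for all $k$, and $g$ is a polynomial.
\end{proof}

The poles $\tau=1,\ldots,N$ are now brought together at one equilibrium.

\begin{proposition}\label{prop:field}
From (\ref{eq:pde}) one can construct a polynomial vector field $Z$ and a polynomial $c$ on a space $\R^d$ with the following properties. The field $Z$ vanishes at $0$, and its linear part is diagonal with distinct integer eigenvalues different from $0$ and $3$. The polynomial $c$ vanishes to order at least two. For the equation
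\begin{equation}\label{eq:hom}
Z\phi-3\phi=c
\end{equation}
it holds that:
\begin{itemize}
\item[(a)] if (\ref{eq:hom}) has a formal, respectively convergent, solution, then so has (\ref{eq:pde});
\item[(b)] if (\ref{eq:pde}) has a formal, respectively polynomial, solution, then (\ref{eq:hom}) has such a solution which vanishes to order at least three.
\end{itemize}
If (\ref{eq:pde}) has its coefficients in $\Q[e]$, then so have $Z$ and $c$.
\end{proposition}

\begin{proof}
Let $\partial$ be the derivation of $\Lambda[v]$ with $\partial\tau=1$ and $\partial I=0$. It does not lower the order in $v$. It extends to $\Lambda[[v]]$, where its kernel is $\R[[I]]$.

Say that an element of $\Lambda[[v]]$ has \emph{slope} at most $H$ if the coefficient of each monomial of degree $k$ in $v$ is a rational function of $\tau$ of degree at most $Hk$. The degree meant here is that of the numerator minus that of the denominator. Since $I$ and $\Gamma$ are polynomials in $v$ without constant terms, they have slope at most $H$ for some $H\in\N$. Then every $\Gamma-g(I)$ has slope at most $H$.

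Number the variables $v$ as $v_3,\ldots,v_d$, and introduce $\xi=(\xi_1,\ldots,\xi_d)$ by
\[
\tau=\xi_2/\xi_1,\qquad v_j=\xi_1^{H+j}\xi_j\quad(j\ge3).
\]
Give $\xi_1,\xi_2,\xi_j$ the weights $1,2,-(H+j)$. Let $Z_0$ be the diagonal linear field with these eigenvalues. In the coordinates $(\xi_1,\tau,v)$ it equals $\xi_1\partial/\partial\xi_1$. Extend $\partial$ by $\partial\xi_1=0$, and put
\[
\mu=\delta^{k_1}v_3^{k_2},\qquad Z=Z_0+\mu\,\partial,\qquad c=\xi_1^3\,\mu\,\partial\Gamma .
\]
Choose $k_1$ so large that the denominators $\delta$ disappear. Then choose $k_2$ so large that $c$ and all $\mu\,\partial\xi_j$ are polynomials in $\xi$ of order at least two. The choices of $H,k_1,k_2$ can be made with $e$ as an indeterminate. The field $Z$ preserves weights, $c$ has weight $3$, and
\begin{equation}\label{eq:lift}
(Z-3)(\xi_1^3\Psi)=\xi_1^3\,\mu\,\partial\Psi,\qquad\Psi\in\R[\tau][[v]].
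\end{equation}

(a) The part of weight $3$ of a solution $\phi$ is again a solution. A monomial $\prod_j\xi_j^{n_j}$ of weight $3$ equals $\xi_1^3\tau^{n_2}\prod_{j\ge3}v_j^{n_j}$. For given $n_3,\ldots,n_d$ there are only finitely many possible $n_2$. So that part is $\xi_1^3\Psi$ with $\Psi\in\R[\tau][[v]]$. By (\ref{eq:lift}), $\partial(\Gamma-\Psi)=0$. Hence $\Gamma-\Psi=g(I)$ for a series $g$, which solves (\ref{eq:poles}).

If $\phi$ converges, then so does its part of weight $3$. Put $\xi_2=0$ and fix a small $\xi_1\ne0$. This shows that $\Psi|_{\tau=0}$ converges. Since $\delta(0)\neq0$, the substitution (\ref{eq:I}) is a polynomial automorphism at $\tau=0$, so $g$ converges. Apply Proposition \ref{prop:poles}(a).

(b) Take $g$ from Proposition \ref{prop:poles}(b). Then $\Psi=\Gamma-g(I)$ lies in $\R[\tau][[v]]$ and has slope at most $H$. It is therefore a power series in $\xi$, and a polynomial if $g$ is one. By (\ref{eq:lift}), $\phi=\xi_1^3\Psi$ solves (\ref{eq:hom}).
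\end{proof}

Let $1\le p<m$. With $Z$ and $c$ as above, define the system $s[c]$ on $\R^{d+1+m}$, with state $(\xi,z,w)$ and initial state $0$, by
\begin{equation}\label{eq:system}
\begin{aligned}
d\xi_j/dt&=(Z\xi_j)(\xi)+w_1, && j=1,\ldots,d,\\
dz/dt&=3z+c(\xi)+w_1(1+w_m),\\
dw_j/dt&=w_{j+1}+u_j, && j=1,\ldots,m-1,\\
dw_m/dt&=\ell+u_m, && \ell=z+\textstyle\sum_{j=1}^d(1+w_1^j)\xi_j,\\
y&=(w_1,\ldots,w_p).
\end{aligned}
\end{equation}
The system $s[0]$ is obtained by deleting the term $c$.

\begin{proposition}\label{prop:feedback}
(a) The systems $s[c]$ and $s[0]$ are regular.

(b) If (\ref{eq:hom}) has a polynomial, respectively formal, solution of order at least two, then they are polynomially, respectively formally, feedback equivalent.

(c) If they are formally, respectively analytically, feedback equivalent without outputs, then (\ref{eq:hom}) has a formal, respectively convergent, solution.
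\end{proposition}

\begin{proof}
(a) In the linearization the variables $w$ are driven directly by the inputs. The block of $(\xi,z)$ is diagonal with distinct nonzero eigenvalues, and $w_1$ enters each of its equations with coefficient one. This gives controllability and (R2), and hence also (\ref{eq:simple}). Condition (R3) holds with all $r_i=1$. On the unobservable subspace $w=0$ and $z+\sum_j\xi_j=0$. Since the eigenvalues are distinct, this invariant subspace is zero.

The observation algebra contains $w_1,\ldots,w_m$ and $\ell$, and it is stable under $f_1=\partial/\partial w_1$. So it contains the coefficients of $\ell$ as a polynomial in $w_1$. Hence it contains all $\xi_j$ and $z$.

(b) Put $J=\sum_j\partial/\partial\xi_j$. Change two of the coordinates of $s[0]$:
\[
\tilde z=z+\phi(\xi),\qquad \tilde w_m=w_m+J\phi(\xi).
\]
By (\ref{eq:hom}),
\[
d\tilde z/dt=3z+w_1(1+w_m)+Z\phi+w_1J\phi=3\tilde z+c+w_1(1+\tilde w_m).
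\]
The transformation is triangular. It preserves the origin, the input vector fields, and the equations of $\xi$. It preserves the outputs because $p<m$. The remaining differences are in the equations of $w$, and a feedback $u=\alpha+\tilde u$ removes them.

(c) The fields $f_j=\partial/\partial w_j$, $j\geq1$, commute. Therefore the module generated by the $f_j$ and the $[f_j,f_0]$, $j\geq 1$, is not changed by feedback. For both systems it is generated by
\[
\partial/\partial w_1,\ \ldots,\ \partial/\partial w_m,\qquad J+(1+w_m)\,\partial/\partial z,\qquad w_1\,\partial/\partial z .
\]
The ideal of the minors of size $m+2$ of a matrix of generators depends neither on the generators nor on the coordinates. It equals $(w_1)$. So an equivalence $\Phi$ which carries a closed loop of $s[c]$ to $s[0]$ preserves the ideal $(w_1)$.

Put $\zeta=z\circ\Phi$. The equation of $z$ in $s[0]$ shows that the fields of $s[c]$ satisfy $f_j\zeta=0$ for $j\ge1$, and $f_0\zeta-3\zeta\in(w_1)$. Hence $\zeta$ depends only on $(\xi,z)$, and setting $w_1=0$ gives
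\[
\hat Z\zeta=3\zeta,\qquad \hat Z=Z+(3z+c)\,\partial/\partial z .
\]
One has $\zeta(0)=0$ and $d\zeta(0)\ne0$. As $3$ is not an eigenvalue of the linear part of $Z$, $d\zeta(0)$ is a multiple of $dz$. By the formal or the analytic implicit function theorem, $\zeta$ is a unit times $z-\phi(\xi)$. So $z-\phi$ divides $\hat Z(z-\phi)=3z+c-Z\phi$. Substitution of $z=\phi$ yields (\ref{eq:hom}).
\end{proof}

\subsection*{D. The results}

\begin{theorem}\label{th:undecidable}
Let $1\le p<m$. There are two families $s_e,s_e'\in S_{reg}(m,p)$, $e\in\N$, of polynomial systems on a fixed space $\R^n$, of bounded degree and with coefficients in $\Q[e]$, such that:
\begin{itemize}
\item[(a)] for $e\in E_+$ the systems $s_e,s_e'$ are polynomially feedback equivalent;
\item[(b)] for $e\in E_-$ they are not formally feedback equivalent, even without outputs;
\item[(c)] for all other $e$ they are formally feedback equivalent, but they are not analytically feedback equivalent, even without outputs.
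\end{itemize}
Consequently, every relation on $S_{reg}(m,p)$ which is implied by polynomial feedback equivalence, and which implies formal feedback equivalence without outputs, is undecidable. If the relation implies analytic feedback equivalence without outputs, then the set of $e$ for which it fails is not recursively enumerable.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:field} to the equations of Proposition \ref{prop:machine}, and take $s_e=s[c]$ and $s_e'=s[0]$. Statements (a)--(c) follow from these two propositions and Proposition \ref{prop:feedback}. For a relation of the first kind, the set of $e$ for which it holds contains $E_+$ and avoids $E_-$. So that set is undecidable. For a relation of the second kind the set equals $E_+$. Since $E_+$ is recursively enumerable and undecidable, its complement is not recursively enumerable.
\end{proof}

The last statement also excludes infinite lists of invariants. Suppose that a sequence of real invariants, computable term by term to any precision, were complete for $\sim$ or for analytic feedback equivalence on $S_{reg}(m,p)$, $p<m$. One could then enumerate the inequivalent pairs $s_e,s_e'$ by searching for a term in which they differ. So for these relations there is not even a canonical form given by a power series with computable coefficients.

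\begin{theorem}\label{th:main}
Let $1\le p\le m$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $m=p$.
\item[(b)] The set $S_{reg}(m,p)$ has a computable canonical form for feedback-and-response-map equivalence.
\item[(c)] This equivalence is decidable for the systems of $S_{reg}(m,p)$ with coefficients in $\Q$.
\end{itemize}
If they hold, then Def.~\ref{def:ccf} gives such a canonical form.
\end{theorem}

\begin{proof}
Proposition \ref{prop:square} gives the last statement and shows that (a) implies (b). Comparison of the two representatives shows that (b) implies (c). By (\ref{eq:chain}) and Theorem \ref{th:undecidable}, (c) implies (a).
\end{proof}

It remains to consider square systems which are minimal but not regular. Let $\Theta$ be the set of $\lambda\in\R^2$ whose entries are linearly independent over $\Q$. Its complement has measure zero. For $\lambda\in\Theta$ define $s_\lambda$ on $\R^3$ by
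\[
\frac{dx_1}{dt}=\lambda_1x_1,\quad \frac{dx_2}{dt}=\lambda_2x_2,\quad \frac{dx_3}{dt}=x_1+x_2+u,\quad y=x_3,\quad x(0)=(1,1,0).
\]

\begin{theorem}\label{th:measurable}
The systems $s_\lambda$ are minimal. For no canonical form $\gamma$ on the set of minimal single-input-single-output systems is the map $\lambda\mapsto\gamma(s_\lambda)$ Lebesgue measurable. The same holds for canonical forms for birational feedback equivalence.
\end{theorem}

\begin{proof}
The observation algebra contains $x_3$, $x_1+x_2$, and $\lambda_1x_1+\lambda_2x_2$, hence all coordinates. Every point $(\exp(\lambda_1t),\exp(\lambda_2t),x_3)$ with $t>0$ is reachable, and the two exponentials are algebraically independent. So $s_\lambda$ is minimal.

For $M\in SL_2(\Z)$ the map $x_i\mapsto x_1^{M_{i1}}x_2^{M_{i2}}$, $i=1,2$, $x_3\mapsto x_3$, is birational and fixes the initial state. It carries a closed loop of $s_\lambda$ to $s_{M\lambda}$. So $\lambda\mapsto\gamma(s_\lambda)$ is invariant under $SL_2(\Z)$. This group acts ergodically on $\R^2$ with Lebesgue measure, \cite[Section 2.2]{Zim}. If the map were measurable, it would be constant almost everywhere. One system $s$ would then match $s_\lambda$ for almost every $\lambda$.

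Suppose that $s$ matches $s_\lambda$, and take $\Phi$ from Proposition \ref{prop:match}. For $i=1,2$ the nonzero function $g=x_i\circ\Phi\in Q_X$ satisfies $f_1g=0$, and hence $f_0g=\lambda_ig$. Eigenfunctions of $f_0$ with eigenvalues independent over $\Q$ are algebraically independent, because their monomials have distinct eigenvalues. So the real eigenvalues of $f_0$ on $Q_X$ span a space of dimension at most $\dim X$ over $\Q$. Therefore $s$ matches only countably many $s_\lambda$, a contradiction.
\end{proof}

\section{CONCLUDING REMARKS}

For regular rational systems the existence of a computable control canonical form depends only on whether the numbers of inputs and outputs are equal. Several questions are not settled here.

The systems of Theorem \ref{th:measurable} are algebraically controllable, but their reachable sets have empty interior. A canonical form may still exist for all square systems which satisfy the Lie algebra rank condition. The systems of Theorem \ref{th:undecidable} are not generic and have a large dimension, and the least dimension in which undecidability occurs has not been determined. Finally, no estimate has been given of the complexity of computing the control canonical form.

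\end{document}
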